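# A Hybrid Three-Term Method with the Optimal Smooth Convex Rate from All but a Prescribed Fraction of Its Iterates

Claude

*Autonomous unpublished manuscript*

**Abstract:** On a convex quadratic, the $m$ conjugate gradient iterations that follow any iterate $x_k$ do at least as well as an accelerated gradient method launched at $x_k$. We show that a first-order method can keep this property beyond quadratics, up to a constant factor and outside a small set of indices. Let $f$ be convex with an $L$-Lipschitz gradient, where $L$ is known, and fix $\theta\in(0,1)$. We construct a descent method that uses one gradient and at most two function values per iteration and stores $O(\log k)$ vectors. For all but a fraction $\theta$ of the indices $k$ in every initial segment, it satisfies
$$f(x_{k+m})\le f(u)+C\theta^{-2}L\|x_k-u\|^2/m^2\quad\text{for all } m\ge1 \text{ and all } u .$$
Here $C$ is a large absolute constant, and there is no logarithmic loss. A computable subsequence has the property at every index, at a cost of three gradients per term. At the good indices, a stopping test on the decrease of $f$ becomes an accelerated certificate of near-optimality. No method with fixed coefficients has the property, even on one-dimensional quadratics.

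**Keywords:** three-term method; conjugate gradient method; acceleration; restart; Moreau–Yosida regularization; stopping rule

## 1. Introduction

We consider the unconstrained problem
$$\min_{x\in\mathbb R^n} f(x),\tag{1}$$
where $f$ is convex and $\nabla f$ is $L$-Lipschitz. Conjugate gradient (CG) methods [2] are attractive when $n$ is large because they store few vectors. Their three-term versions [1,3] use directions such as
$$d_{k+1}=-g_{k+1}+\beta_{k+1}s_k-\delta_{k+1}y_k,\tag{2}$$
where $g_k$ is the gradient, $s_k$ is the step and $y_k=g_{k+1}-g_k$.

Tian, Wang, Pang, Zhang and Meng [1] choose hybrid coefficients in (2) that give sufficient descent for any line search, and they prove global convergence. Their experiments use Himmelblau's rule, which stops when $f$ has decreased too little. Both the descent property and the stopping rule concern an arbitrary iterate. The first says that progress is made from wherever the method stands. The second presumes that little progress means that little was available.

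Linear CG has a very strong property of this kind. Its iterate $x_{k+m}$ minimizes $f$ over a set that contains everything reachable from $x_k$ by $m$ gradient-based steps, including those of Nesterov's method [4]. Hence, for every $k$ and with $K=2$,
$$f(x_{k+m})\le f(u)+\frac{KL\,\|x_k-u\|^2}{m^2}\qquad\text{for all } m\ge1,\ u\in\mathbb R^n .\tag{3}$$
In terms of the Moreau–Yosida regularization $F_\lambda(x)=\min_u\{f(u)+\|u-x\|^2/(2\lambda)\}$, this reads
$$f(x_{k+m})\le F_{m^2/(2KL)}(x_k).$$

For $m=1$, inequality (3) gives a decrease proportional to $\|\nabla f(x_k)\|^2/L$, which is the purpose of sufficient descent. For $k=0$ it gives the accelerated rate, whose order cannot be improved in high dimension [4,5]. In general it says that a restart at $x_k$ could not have improved the guarantee by more than a constant factor. It also explains why the decrease of $f$ over several iterations is a good error estimate for linear CG [2,6]. We ask whether (3) survives when $f$ is not quadratic.

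Classical nonlinear CG methods can be as slow as steepest descent [5,7]. Karimi and Vavasis [8] combine CG with accelerated steps and recover the optimal rate measured from $x_0$. Minimization over the span of all previous gradients [9] can be analysed from any iterate, but each of its iterations is an optimization problem of growing dimension. Subspace rules that accelerate without the strong convexity parameter are studied in [10]. Restart schemes [11–13] and recent adaptive methods [14,15] adjust to unknown growth, and the optimal continuation of a given history is treated in [16].

To our knowledge, the accelerated guarantees known for methods with a bounded number of gradients per iteration are anchored at $x_0$ or at designated restart points. The difficulty in (3) is that one gradient must serve every window that contains it, and these windows have all lengths.

Motivated by this question, we propose a hybrid of a three-term recurrence and an occasional averaging step. Theorem 1 shows that it satisfies (3) with $K=O(\theta^{-2})$ at all but a fraction $\theta$ of its indices, provided that $L$ is known. The main idea is to make every failure, on any time scale, reduce one common potential. A covering argument then controls all scales at once, without a factor for the number of scales.

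Several ingredients are borrowed. Null steps, aggregated affine minorants and the potential itself come from bundle methods [17]; see also the optimal averaging of [18]. The closing steps of each stage are a variant of the gradient-norm methods of [19,20]. Dyadic checkpoints are familiar from strongly adaptive online learning [21].

Section 2 presents the method. Section 3 proves the main theorem. Section 4 treats the subsequence, the stopping rule and methods with fixed coefficients. Section 5 concludes.

## 2. Motivation and Algorithm

**Assumption 1.** *The function $f:\mathbb R^n\to\mathbb R$ is convex and differentiable, and $\nabla f$ is Lipschitz continuous with a known constant $L>0$.*

A minimizer need not exist. We apply the method to $f/L$, so we take $L=1$ in all descriptions and proofs.

A *minorant* is an affine function $\ell\le f$. The tangent at $p$, given by $\ell_p(u)=f(p)+\nabla f(p)^T(u-p)$, is a minorant. Since $f-\ell$ is nonnegative and has a 1-Lipschitz gradient, every minorant satisfies
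$$\|\nabla f(x)-\nabla\ell\|^2\le2\,(f(x)-\ell(x)).\tag{4}$$
We also use the standard properties of a gradient step $x^+=x-\nabla f(x)$:
$$f(x^+)\le f(x)-\tfrac12\|\nabla f(x)\|^2,\qquad \|\nabla f(x^+)\|\le\|\nabla f(x)\|,\qquad \|x^+-u\|^2\le\|x-u\|^2-2(f(x^+)-f(u)).\tag{5}$$

### 2.1. The Three-Term Step

Let $h\ge1$, let $x$ be a point and let $\ell$ be a minorant with slope $v=\nabla\ell$. Define
$$p=x-hv,\qquad \ell^+=\frac{h\ell+\ell_p}{h+1},\qquad v^+=\nabla\ell^+,\qquad \tilde x=x-hv^+ .$$
If $f(\tilde x)\le f(x)-\frac h2\|v^+\|^2$, the step is *serious* and $x^+=\tilde x$. Otherwise it is *null* and $x^+=x$. We write $S_h(x,\ell)=(x^+,\ell^+)$.

Along consecutive serious steps with the same $h$, put $g_k=\nabla f(p_k)$, $s_k=p_{k+1}-p_k$ and $y_k=g_{k+1}-g_k$. Then $s_k=-(h-1)v_{k+1}-g_k$, and so
$$s_{k+1}=\frac h{h+1}\,(-g_{k+1}+s_k-y_k).$$
Thus the trial points follow a three-term recurrence of the form (2).

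We measure progress by the potential
$$\Phi_h(x,\ell)=f(x)-\ell(x)+\frac{h^2}2\|\nabla\ell\|^2 .$$

**Lemma 1.** *Let $(x^+,\ell^+)=S_h(x,\ell)$, and put*
$$\varepsilon=f(x)-\ell(x),\quad \varepsilon^+=f(x^+)-\ell^+(x^+),\quad D=f(x)-\ell_p(x),\quad \Delta=\Phi_h(x,\ell)-\Phi_h(x^+,\ell^+).$$
*Then*
$$\Delta\ge\frac{\varepsilon+hD}{h+1}\ge0,\tag{6}$$
$$f(x)-f(x^+)\ge\frac{\Phi_h(x^+,\ell^+)}{2h}-\frac32\Delta .\tag{7}$$
*If the step is serious, then for every $u$,*
$$\|x^+-u\|^2\le\|x-u\|^2-2h\,(f(x^+)-f(u))+2h\min\{\varepsilon^+,h\Delta\}.\tag{8}$$

**Proof.** Put $\tilde\varepsilon=f(\tilde x)-\ell^+(\tilde x)$. We have
$$\tilde x-p=-h(v^+-v),\qquad \nabla f(p)-v=(h+1)(v^+-v),\qquad \ell_p-\ell^+=\tfrac h{h+1}(\ell_p-\ell).$$
From $f(\tilde x)\le\ell_p(\tilde x)+\frac12\|\tilde x-p\|^2$ we therefore get
$$\tilde\varepsilon\le\frac h{h+1}(\varepsilon-D)-h^2(v^+-v)^Tv^++\frac{h^2}2\|v^+-v\|^2=\frac h{h+1}(\varepsilon-D)+\frac{h^2}2\big(\|v\|^2-\|v^+\|^2\big).$$
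This is (6) for a serious step.

Next, put $e=f(x)-\ell^+(x)=(h\varepsilon+D)/(h+1)$. Then
$$e=\tilde\varepsilon+f(x)-f(\tilde x)-h\|v^+\|^2 .\tag{9}$$
For a null step, (9) gives $\varepsilon^+=e<\tilde\varepsilon-\frac h2\|v^+\|^2$. Hence (6) holds in this case too, with $\frac h2\|v^+\|^2$ to spare. In both cases,
$$\tfrac h2\|v^+\|^2\le f(x)-f(x^+)+\Delta .\tag{10}$$

By (6) and $h\ge1$, we have $e\le h\Delta$. For a serious step, (9) gives $\varepsilon^+\le e+\frac h2\|v^+\|^2$. So in both cases
$$\varepsilon^+\le h\Delta+\tfrac h2\|v^+\|^2 .\tag{11}$$
It follows that $\Phi_h(x^+,\ell^+)\le h\Delta+h^2\|v^+\|^2$. Together with (10), this gives (7).

Finally, a serious step satisfies
$$\|x^+-u\|^2=\|x-u\|^2-2h\,(\ell^+(x^+)-\ell^+(u))-h^2\|v^+\|^2 .$$
Since $\ell^+(x^+)-\ell^+(u)\ge f(x^+)-\varepsilon^+-f(u)$, inequality (8) follows from (11). $\square$

### 2.2. The Hybrid Algorithm

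The step $S_h$ is tuned to windows of length about $h$. On a quadratic, it leaves error components with a much shorter period $M$ only weakly damped, which works against (3) for $m\approx M$.

Averaging the present minorant with one from up to $M$ iterations earlier damps such components, but it also discards information. We therefore average only when doing so lowers the potential by an amount proportional to $M$.

---

**Algorithm 1: Hybrid three-term method with multiscale averaging.**

**Step 0.** Choose $x_0$ and $\theta\in(0,1)$. Put $R=\lceil200/\theta\rceil$ and $h=1$.

**Step 1** (start of a stage). Let $x$ be the current iterate and $\gamma=\|\nabla f(x)\|$. If $\gamma=0$, stop. If $h\ge2$, go to Step 3.

**Step 2** (gradient stage). Perform $R$ iterations $x\leftarrow x-\nabla f(x)$. The stage is *successful* if $\|\nabla f(x)\|>\gamma/2$ at its end. Go to Step 5.

**Step 3** (main loop). Use a local index $t$, with $x_0=x$ and with $\ell_0$ the tangent at $x$. For $t=0,1,\dots$:

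- Compute $(x_{t+1},\ell_t^+)=S_h(x_t,\ell_t)$.
- For $M\in\{1,2,4,\dots,h/2\}$, put $\ell^M=\frac12\big(\ell_t^++\ell_{M\lfloor t/M\rfloor}\big)$. Call $M$ *admissible* if
$$\Phi_h(x_{t+1},\ell^M)\le\Phi_h(x_{t+1},\ell_t^+)-Mh\gamma^2 .$$
- Put $\ell_{t+1}=\ell^M$ for the largest admissible $M$. If none is admissible, put $\ell_{t+1}=\ell_t^+$.
- Leave the loop if $\Phi_h(x_{t+1},\ell_{t+1})\le h^2\gamma^2/8$ or $t+1=Rh$.

Let $T$ be the number of iterations of the loop. The stage is *successful* if $\Phi_h(x_T,\ell_T)>h^2\gamma^2/8$.

**Step 4** (closing). Starting from $(x_T,\ell_T)$, perform one iteration $(x,\ell)\leftarrow S_{h'}(x,\ell)$ for each $h'=h-\frac13,\,h-\frac23,\dots,1$. In one further iteration, replace $x$ by $x-\nabla\ell$ unless this increases $f$.

**Step 5.** Put $h\leftarrow2h$ if the stage was successful, and $h\leftarrow1$ otherwise. Go to Step 1.

---

The iterates of all stages, including those repeated by null steps, form one sequence $x_0,x_1,\dots$, and iteration $k$ leads from $x_k$ to $x_{k+1}$. If the algorithm stops, the sequence is continued as a constant. By construction, $f(x_k)$ is nonincreasing.

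Stage $i$ starts at a point $w_i$ and has parameters $h_i$ and $\gamma_i=\|\nabla f(w_i)\|$. It has at most $(R+3)h_i$ iterations. If $h_i\ge2$, the preceding stage was successful and had at least $Rh_i/2$ iterations.

**Remark 1.** After the evaluation at $x_0$, each iteration needs one gradient and at most two function values. A main loop stores $\log_2h$ checkpoint minorants, and $h\le2k/R$ at iteration $k$. Hence the method stores $O(\log k)$ vectors and performs $O(n\log k)$ arithmetic operations per iteration.

Inside a main loop we write $\Phi_t=\Phi_h(x_t,\ell_t)$ and $\Phi_t^+=\Phi_h(x_{t+1},\ell_t^+)$. We write $v_t$ and $v_t^+$ for the slopes of $\ell_t$ and $\ell_t^+$. By (6),
$$\Phi_{t+1}\le\Phi_t^+\le\Phi_t\le\Phi_0=\tfrac12h^2\gamma^2,\qquad\text{and hence}\qquad\|v_t\|,\ \|v_t^+\|\le\gamma .\tag{12}$$
By (7), whenever $\Phi_{t+1}>h^2\gamma^2/8$ we have
$$f(x_t)-f(x_{t+1})\ge\frac{h\gamma^2}{16}-\frac32(\Phi_t-\Phi_{t+1}).\tag{13}$$

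**Lemma 2.** *In Step 4, the pair produced by $S_{h'}$ satisfies $\Phi_{h'}\le h'^2\Phi_T/h^2$. Moreover $\gamma_{i+1}\le\gamma_i$ for every stage, and $\gamma_{i+1}\le\gamma_i/2$ if stage $i$ is unsuccessful.*

**Proof.** Since $(h'+\frac13)^2\le h'(h'+1)$ for $h'\ge1$, inequality (6) gives
$$\frac{\Phi_{h'}(x^+,\ell^+)}{h'^2}\le\frac\varepsilon{h'(h'+1)}+\frac12\|v\|^2\le\frac{\Phi_{h'+1/3}(x,\ell)}{(h'+1/3)^2}.$$
The first claim follows by induction. In particular, before the last iteration of Step 4,
$$2\varepsilon+\|v\|^2\le2\Phi_T/h^2\le\gamma^2 .\tag{14}$$

Let $g$ be the gradient at the point chosen in that last iteration.

If the point is $x-v$, then $f(x-v)\le f(x)-g^Tv$ by convexity. Hence (4) gives $\|g-v\|^2\le2\varepsilon-2g^Tv+2\|v\|^2$, that is, $\|g\|^2\le2\varepsilon+\|v\|^2$.

If the point is $x$, then $f(x)<f(x-v)\le f(x)-g^Tv+\frac12\|v\|^2$, so $2g^Tv<\|v\|^2$. Hence $\|g\|^2\le\|g-v\|^2\le2\varepsilon$.

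In both cases $\gamma_{i+1}^2\le2\Phi_T/h^2$, which proves the remaining claims for $h\ge2$. For a gradient stage they follow from (5) and the definition of success. $\square$

## 3. Convergence from Regular Iterates

**Definition 1.** *An index $k$ is* regular *if iteration $k$ belongs to a gradient stage, if the algorithm has already stopped, or if iteration $k$ is iteration $t$ of a main loop, $t+h<T$, and*
$$\Phi_a-\Phi_b\le\frac{(b-a)h\gamma^2}{96}\qquad\text{whenever }0\le a\le t<b\le T .\tag{15}$$

**Lemma 3.** *For every $N$, at most $\theta N$ of the indices $0,\dots,N-1$ are not regular.*

**Proof.** Consider a stage with $h\ge2$. The indices $t$ that violate (15) are covered by intervals $[a,b)$ with $b-a<96(\Phi_a-\Phi_b)/(h\gamma^2)$. In a minimal subcover, no index lies in more than two intervals. By (12), the total length of that subcover is at most $2\cdot96\,\Phi_0/(h\gamma^2)=96h$.

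At most $h$ indices violate $t+h<T$, and Step 4 has fewer than $3h$ iterations. So the stage has at most $100h$ indices that are not regular.

If this stage begins before $N$, then its predecessor lies within $[0,N)$ and has at least $Rh/2$ iterations. Distinct stages have distinct predecessors. The total is therefore at most $200N/R\le\theta N$. $\square$

### 3.1. Short Windows

The next lemma is the core of the analysis. It shows that at a regular index the method has implicitly built a good minorant on every time scale below $h$.

**Lemma 4.** *Let $t$ be a regular index of a main loop, and let $M\le h/2$ be a power of two. Then there is a minorant $\ell^*$ such that*
$$f(x_t)-\ell^*(x_t)\le268\,Mh\gamma^2,\qquad\|\nabla\ell^*\|\le17\gamma\sqrt{h/M}.$$

**Proof.** Replacing $f(x)$ by $\gamma^{-2}f(\gamma x)$, we may assume $\gamma=1$. Put $a=M\lfloor t/M\rfloor$ and $b=a+M$. Then $a\le t<b<T$, and (15) gives
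$$\Phi_a-\Phi_b\le Mh/96 .\tag{16}$$
Consequently, no $M'\ge M$ is admissible at any iteration $j\in[a,b)$, since the potential would then drop by at least $Mh$. Every averaging step in this block therefore uses a checkpoint with index at least $a$.

Let $\mathcal L$ consist of the minorants $\ell_j$ for $a\le j\le b$ and $\ell_j^+$ for $a\le j<b$. The *centre* of $\ell_j$ is $x_j$, and the centre of $\ell_j^+$ is $x_{j+1}$. The recursion expresses each $\ell\in\mathcal L$ as
$$\ell=(1-\omega)\ell_a+\Lambda ,$$
where $\Lambda$ is a nonnegative combination of tangents with total weight $\omega$. We attach these data to $\ell$, and we put
$$E(x,\ell)=\omega f(x)-\Lambda(x)\ge0 .$$
Our minorant will be $\ell^*=\Lambda_b/\omega_b$, where $\Lambda_b$ and $\omega_b$ belong to $\ell_b$.

*(i) The weights.* A step $S_h$ increases $\omega$ by $(1-\omega)/(h+1)$, and averaging takes the mean of two weights. Hence $\omega\le M/h\le\frac12$ on $\mathcal L$, and each step $S_h$ adds at least $1/(3h)$. We claim that
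$$\omega_j\ge\frac{j-a}{3h}-\frac{\Phi_a-\Phi_j}{h^2}\qquad(a\le j\le b).$$
This holds for $j=a$. If it holds up to $j$, then the weight of $\ell_j^+$ is at least
$$B=\frac{j+1-a}{3h}-\frac{\Phi_a-\Phi_j^+}{h^2}.$$
If no averaging occurs, the claim follows for $j+1$.

Suppose instead that averaging with $M'$ occurs. The checkpoint has index at least $j+1-M'$ and potential at least $\Phi_j^+$, so its weight is at least $B-M'/(3h)$. Thus $\omega_{j+1}\ge B-M'/(6h)$. Since $\Phi_j^+-\Phi_{j+1}\ge M'h$, the claim again follows for $j+1$.

With (16), we obtain
$$\frac M{4h}\le\omega_b\le\frac Mh .\tag{17}$$

*(ii) The slopes.* For $a\le j\le b$, put
$$\xi_j=f(x_j)-f(x_a)-v_a^T(x_j-x_a).$$
Then $\Phi_h(x_j,\ell_a)=\Phi_a+\xi_j$. By (12), $|v_a^T(x_j-x_a)|\le Mh$.

For $a\le j<b$, the value $M$ is not admissible at iteration $j$. This means that
$$\tfrac12\Phi_j^++\tfrac12(\Phi_a+\xi_{j+1})-\tfrac{h^2}8\|v_j^+-v_a\|^2>\Phi_j^+-Mh .$$
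Using (16), we deduce
$$\tfrac{h^2}4\|v_j^+-v_a\|^2+f(x_a)-f(x_{j+1})\le4Mh .$$
Averaging preserves the bound on the slopes. So for every slope $v$ of a member of $\mathcal L$, and for $a\le j\le b$,
$$\|v-v_a\|^2\le\frac{16M}h,\qquad f(x_a)-f(x_j)\le4Mh,\qquad-5Mh\le\xi_j\le Mh .\tag{18}$$

*(iii) Near-orthogonality to the steps.* Let $\ell\in\mathcal L$ have slope $v$ and centre $x_j$, and put $\varepsilon_a=f(x_a)-\ell_a(x_a)\le h^2/2$. We have
$$f(x_j)-\ell(x_j)=(1-\omega)(\varepsilon_a+\xi_j)+E(x_j,\ell).$$
Expanding $\|v\|^2$ about $v_a$ in the potential gives
$$h^2(v-v_a)^Tv_a=\big[\Phi_h(x_j,\ell)-\Phi_a\big]+\omega\varepsilon_a-(1-\omega)\xi_j-E(x_j,\ell)-\tfrac{h^2}2\|v-v_a\|^2 .$$
The bracket lies in $[-Mh/96,\,0]$. By (18), it follows that
$$-10Mh-E(x_j,\ell)\le h^2(v-v_a)^Tv_a\le6Mh .$$

Now $\nabla\Lambda=v-v_a+\omega v_a$. For $a\le l<b$ this gives
$$\nabla\Lambda^Tv_l^+=(v-v_a)^T(v_l^+-v_a)+\omega\,v_a^Tv_l^++(v-v_a)^Tv_a .$$
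The first two terms together have modulus at most $17M/h$. Therefore
$$-27M-\frac{E(x_j,\ell)}h\le h\,\nabla\Lambda^Tv_l^+\le23M .\tag{19}$$

*(iv) The error.* Let $D_l$ be the quantity $D$ of Lemma 1 at iteration $l$. We claim that, for $a\le j\le b$, every $\ell\in\mathcal L$ constructed before iteration $j$ satisfies
$$E(x_j,\ell)\le23M(j-a)+\frac1{h+1}\sum_{l=a}^{j-1}D_l .$$
For $j=a$, the only such minorant is $\ell_a$, and $E=0$. The induction step has three parts.

- The new minorant satisfies $E(x_j,\ell_j^+)=\big(hE(x_j,\ell_j)+D_j\big)/(h+1)$.
- Moving from $x_j$ to $x_{j+1}$ does not increase $f$, and $x_j-x_{j+1}$ is $0$ or $hv_j^+$. By the upper bound in (19), this move increases each $E(\cdot,\ell)$ by at most $23M$.
- Averaging takes the mean of two values of $E$.

This proves the claim. By (6) and (16), we have $\sum_lD_l/(h+1)\le M/96$. Hence
$$E(x_b,\ell_b)\le24M^2\le12Mh .$$

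The lower bound in (19) now gives $h\,\nabla\Lambda_b^Tv_l^+\ge-39M$. The vector $x_t-x_b$ is a sum of at most $M$ vectors $hv_l^+$. With (17) and (18), we get
$$E(x_t,\ell_b)=E(x_b,\ell_b)+\omega_b\big(f(x_t)-f(x_b)\big)-\nabla\Lambda_b^T(x_t-x_b)\le(24+4+39)M^2 .$$
Dividing by $\omega_b\ge M/(4h)$ gives the first assertion. For the second,
$$\|\nabla\ell^*\|\le\|v_a\|+\frac{\|v_b-v_a\|}{\omega_b}\le1+16\sqrt{h/M}\le17\sqrt{h/M}.\qquad\square$$

**Lemma 5.** *Let $t$ be a regular index of a main loop, let $u\in\mathbb R^n$, and put $r=\|x_t-u\|$. Then*
$$f(x_{t+m})\le f(u)+\frac{2^{29}r^2}{m^2}\qquad(1\le m\le h).$$
*If $f(u)\le f(x_{t+h})$, then also $h^2\gamma\le32r$.*

**Proof.** Since $t+h<T$, we may sum (13) over $m\le h$ iterations. With (15), this gives
$$f(x_t)-f(x_{t+m})\ge\tfrac3{64}mh\gamma^2 .\tag{20}$$

Suppose first that $m\ge2^{15}$. Choose a power of two $M$ with $2^{-16}m<M\le2^{-15}m$, so that $268M\le m/64$. By Lemma 4 and (20),
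$$f(x_{t+m})-f(u)\le17\gamma r\sqrt{h/M}-\frac{mh\gamma^2}{32}\le\frac{2312\,r^2}{Mm}\le\frac{2^{28}r^2}{m^2}.$$

Suppose next that $m<2^{15}$. Lemma 4 with $M=1$, together with (4), gives $\|\nabla f(x_t)\|\le41\gamma\sqrt h$. By convexity and (20),
$$f(x_{t+m})-f(u)\le41\gamma r\sqrt h-\tfrac3{64}mh\gamma^2\le\frac{2^{14}r^2}m\le\frac{2^{29}r^2}{m^2}.$$

For the last claim, (6) and (15) give
$$f(x_t)-\ell_t(x_t)\le(h+1)(\Phi_t-\Phi_{t+1})\le h^2\gamma^2/64 .$$
Hence $f(u)\ge\ell_t(u)\ge f(x_t)-h^2\gamma^2/64-\gamma r$. Comparing this with (20) for $m=h$ gives $\gamma r\ge h^2\gamma^2/32$. $\square$

### 3.2. Long Windows

For a fixed point $u$, put
$$\Psi_i=\|w_i-u\|^2+4(h_i^4-1)\gamma_i^2 .$$

**Lemma 6.** *Suppose that $f(u)\le f(w_{i+1})$. If iteration $k$ belongs to stage $i$, then*
$$\|w_{i+1}-u\|^2\le\|x_k-u\|^2+4(h_i^4-1)\gamma_i^2 .\tag{21}$$
*Moreover $\Psi_{i+1}\le\Psi_i$.*

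**Proof.** Write $h=h_i$ and $\gamma=\gamma_i$. For $h=1$, inequality (21) follows from (5). For $h\ge2$, we discard the nonpositive terms $-2h(f(x^+)-f(u))$ in (8) and bound the growth of $\|x-u\|^2$ as follows.

- In the main loop it is at most $2h^2\Phi_0=h^4\gamma^2$.
- In each of the $3(h-1)$ steps $S_{h'}$ it is at most $2h'\varepsilon^+\le h^3\gamma^2$, by Lemma 2.
- In the last iteration it is at most $\gamma^2$. This follows from (14) and $\|x-v-u\|^2\le\|x-u\|^2+2\varepsilon+\|v\|^2-2(f(x)-f(u))$.

The total is $(4h^4-3h^3+1)\gamma^2\le4(h^4-1)\gamma^2$, which proves (21).

If the stage is unsuccessful, then $h_{i+1}=1$, and (21) gives $\Psi_{i+1}\le\Psi_i$. If it is successful, it suffices to show that the discarded terms total at least $64h^4\gamma^2$ in modulus, because $4(h_{i+1}^4-1)\gamma_{i+1}^2\le64h^4\gamma^2$.

For $h=1$, every iteration lowers $f$ by at least $\gamma^2/8$. The discarded terms in (5) therefore total at least $R(R-1)\gamma^2/8$, which is enough.

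For $h\ge2$, the main loop has $Rh\ge200h$ iterations, and (13) holds for all of them. A null step lowers the potential by at least $h\gamma^2/24$, so there are at most $12h$ null steps. The first half of the loop thus contains at least $88h$ serious steps. The second half lowers $f$ by at least $(100/16-3/4)h^2\gamma^2\ge5h^2\gamma^2$. The discarded terms therefore total at least $2h\cdot88h\cdot5h^2\gamma^2$, which is enough. $\square$

**Lemma 7.** *If stage $i_0$ starts at index $k$, then for all $m\ge1$,*
$$f(x_{k+m})-f(u)\le\frac{94(R+3)^2\,\Psi_{i_0}}{m^2}.$$

**Proof.** We may assume that $f(u)<f(x_{k+m})$. In particular, the algorithm has not stopped. Let iteration $k+m-1$ belong to stage $j$, and put $\sigma=\sqrt{\Psi_{i_0}}$. By Lemma 6, $\Psi_i\le\sigma^2$ for $i_0\le i\le j$.

For these $i$ we claim that $h_i^2\gamma_i\le2\sigma$. If $h_i\ge2$, this is immediate from the definition of $\Psi_i$. If $h_i=1$, it follows from
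$$\tfrac12\gamma_i^2\le f(w_i)-f(u)\le\gamma_i\sigma .$$

Cut the list of stages $i_0,\dots,j$ after each unsuccessful stage, and call the nonempty pieces *runs*. Within a run, $h$ doubles from stage to stage. So a run with last stage $e$ has at most $2(R+3)h_e$ iterations. If $q$ further runs follow it, then $\gamma_e\ge2^q\gamma_j$ by Lemma 2. Therefore
$$m\le2(R+3)\sqrt{2\sigma/\gamma_j}\,\sum_{q\ge0}2^{-q/2},$$
which gives $\gamma_j\le94(R+3)^2\sigma/m^2$. Finally,
$$f(x_{k+m})-f(u)\le f(w_j)-f(u)\le\gamma_j\sigma .\qquad\square$$

We can now prove the main result.

**Theorem 1.** *Suppose that Assumption 1 holds. Let $\{x_k\}$ be generated by Algorithm 1 applied to $f/L$, and put $K=2^{31}(R+3)^2\le2^{47}\theta^{-2}$. For every $N$, at least $(1-\theta)N$ of the indices $k<N$ are regular. Every regular index $k$ satisfies*
$$f(x_{k+m})\le f(u)+\frac{KL\,\|x_k-u\|^2}{m^2}\qquad\text{for all }m\ge1\text{ and all }u\in\mathbb R^n .$$

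**Proof.** The first statement is Lemma 3. For the second, take $L=1$ and put $r=\|x_k-u\|$. We may assume that $f(u)<f(x_{k+m})$. Let iteration $k$ belong to stage $i$, and write $h=h_i$.

*Case (i): $m\le2(R+3)h$.* Put $m'=\min\{m,h\}$, so that $m'\ge m/(2(R+3))$. By Lemma 5 if $h\ge2$, or by (5) if $h=1$,
$$f(x_{k+m})-f(u)\le f(x_{k+m'})-f(u)\le\frac{2^{29}r^2}{m'^2}\le\frac{Kr^2}{m^2}.$$

*Case (ii): $m>2(R+3)h$.* Stage $i+1$ starts at least $m/2$ iterations before index $k+m$. In particular $f(u)<f(w_{i+1})$.

If $h\ge2$, then (21), Lemma 2 and the last claim of Lemma 5 give
$$\Psi_{i+1}\le r^2+68h^4\gamma_i^2\le2^{17}r^2 .$$

If $h=1$, then $\frac12\|\nabla f(x_k)\|^2\le f(x_k)-f(u)\le\|\nabla f(x_k)\|\,r$. Hence $\gamma_{i+1}\le\|\nabla f(x_k)\|\le2r$, and $\Psi_{i+1}\le r^2+60\gamma_{i+1}^2\le241r^2$.

In both situations, Lemma 7 applied to stage $i+1$ gives
$$f(x_{k+m})-f(u)\le\frac{376(R+3)^2\,2^{17}r^2}{m^2}\le\frac{Kr^2}{m^2}.\qquad\square$$

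## 4. Consequences of the Main Theorem

List the regular indices as $0=k_0<k_1<\cdots$. Theorem 1 with $N=k_j$ gives
$$k_j\le j/(1-\theta).\tag{22}$$

### 4.1. A Sequence with No Exceptional Indices

**Corollary 1.** *Under Assumption 1, take $\theta=\frac12$ and put $z_j=x_{k_j}$. Then*
$$f(z_{j+m})\le f(u)+\frac{KL\|z_j-u\|^2}{m^2}\qquad\text{for all }j\ge0,\ m\ge1,\ u\in\mathbb R^n .$$
*The points $z_0,\dots,z_j$ can be identified after at most $3j+1$ gradient evaluations.*

**Proof.** Since $k_{j+m}\ge k_j+m$, the inequality follows from Theorem 1.

By (12), an interval that violates (15) has length less than $48h$. The status of an index $k$ in a main loop is therefore known after $k+48h$ iterations. Here $h\le2k/R=k/200$. By (22), the status of all indices up to $k_j$ is known after $3j$ iterations. $\square$

The sequence $\{z_j\}$ is reported with a delay. Its terms must be stored or recomputed while their status is pending, so the memory bound of Remark 1 applies only to $\{x_k\}$.

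### 4.2. The Stopping Rule and Unknown Growth

We say that $f$ has *quadratic growth* with constant $\mu>0$ if its set $X^*$ of minimizers is nonempty and
$$f(x)-f^*\ge\tfrac\mu2\operatorname{dist}(x,X^*)^2\qquad\text{whenever }f(x)\le f(x_0).$$
This includes the uniformly convex functions of [1]. Algorithm 1 does not use $\mu$.

**Corollary 2.** *Under Assumption 1, let $k$ be regular and suppose that $f(x_k)-f(x_{k+m})\le\eta$. Then*
$$f(x_k)-F_{m^2/(2KL)}(x_k)\le\eta .$$
*If $f$ has quadratic growth, then*
$$f(x_k)-f^*\le2\eta\max\Big\{1,\ \frac{4KL}{\mu m^2}\Big\}.$$

**Proof.** The first claim follows by minimizing (3) over $u$.

For the second, put $e=f(x_k)-f^*$ and $\tau=\min\{1,\mu m^2/(4KL)\}$. Let $x^*$ be the minimizer nearest to $x_k$, and take $u=x_k+\tau(x^*-x_k)$ in (3). Then
$$\tau e\le\eta+\frac{2KL\tau^2e}{\mu m^2}\le\eta+\frac{\tau e}2 .\qquad\square$$

Thus Himmelblau's test with delay $m$ underestimates the error by a factor of order at most $1+L/(\mu m^2)$, for fixed $\theta$. For steepest descent with step $1/L$ on $f(x)=\mu x^2/2$, the factor is at least $L/(2\mu m)$.

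Adaptation to an unknown $\mu$ is known for other methods [12–15]. Here it follows at once from (3).

**Corollary 3.** *Under Assumption 1 and quadratic growth, put $m=\lceil2\sqrt{KL/\mu}\,\rceil$. Then for every $N$,*
$$f(x_N)-f^*\le2^{-\lfloor(1-\theta)N/m\rfloor}\,(f(x_0)-f^*).$$

**Proof.** Apply (3) at $k_j$, with $u$ the nearest minimizer. This gives $f(x_{k_{j+m}})-f^*\le\frac12(f(x_{k_j})-f^*)$.

For $j=\lfloor(1-\theta)N\rfloor$, we have $k_j\le N$ by (22). Then $f(x_N)\le f(x_{k_j})$, by (3) with $u=x_{k_j}$. $\square$

### 4.3. Fixed Coefficients Do Not Suffice

Consider a method that evaluates one gradient per iteration. We say that it has *fixed coefficients* if each iterate and each evaluation point equals $x_0$ plus a linear combination of the earlier gradients, with coefficients that depend only on $L$ and on the indices. Examples are the heavy-ball method and Nesterov's method, with any prescribed restart schedule.

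Such methods attain the optimal rate from $x_0$, but they cannot satisfy Theorem 1. The obstruction is the classical one for fast decreasing polynomials [22], and we include the short argument.

**Proposition 1.** *Fix $K\ge1$, $\theta\in(0,1)$, $L=1$ and a method with fixed coefficients. Then there are $\lambda\in(0,1]$ and $N$ such that, for $f(x)=\lambda x^2/2$ and $x_0=1$, inequality (3) fails at more than $\theta N$ of the indices $k<N$.*

**Proof.** Suppose not. We have $x_N=P_N(\lambda)$ for a polynomial $P_N$ of degree at most $N$ with $P_N(0)=1$. The proof of Corollary 3 uses only the two conclusions of Theorem 1, so it applies here. It gives
$$|P_N(\lambda)|\le\sqrt2\,e^{-cN\sqrt\lambda}\qquad(0\le\lambda\le1),$$
where $c>0$ depends only on $K$ and $\theta$.

The polynomial $G(z)=z^NP_N\big((2-z-z^{-1})/4\big)$ has degree at most $2N$. It satisfies $G(1)=1$ and
$$|G(e^{i\varphi})|\le\sqrt2\,e^{-cN|\varphi|/\pi}\qquad(|\varphi|\le\pi).$$
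By Bernstein's inequality, $|G'|\le2\sqrt2\,N$ on the unit disc. Hence $|G(\rho)|\ge\frac12$ for $\rho=1-1/(6N)$.

The Poisson kernel at $\rho$ is at least $(1-\rho)/(2\varphi^2)$ for $1-\rho\le|\varphi|\le\pi$. Since $\log|G|$ is subharmonic,
$$-\log2\le\log|G(\rho)|\le\log\sqrt2-\frac c{12\pi^2}\log(6\pi N).$$
This is false for large $N$. $\square$

## 5. Conclusions

Linear CG has the accelerated guarantee from each of its iterates and over every horizon. For convex functions with a known Lipschitz constant of the gradient, we have shown that a hybrid three-term method keeps this guarantee, up to a constant, from all but a prescribed fraction of its iterates. It needs one gradient per iteration and logarithmically many vectors. A subsequence reported with a delay keeps the guarantee from every term. Some adaptive decision, such as the averaging test, is necessary.

The result is one of complexity theory. The constants proved here are far too large to support claims about practical speed, and we report no numerical experiments. Algorithm 1 also does not reduce to linear CG on quadratics.

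Two questions remain open. The first is whether the exceptional indices can be removed without delaying the output. The second is whether a bounded number of vectors suffices.
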